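\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\title{\LARGE\bf Distributed Exact Data Association with Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that observe the same targets need common labels for them, but the pairwise associations they measure contain errors. The consensus protocol of Leonardos, Zhou and Daniilidis is guaranteed to find the true labels only when there are none. We give three nearest-neighbor protocols that find the true labels from any initial state despite adversarial errors. All assume that $n$ sensors see the same $m$ targets and that one sensor is distinguished.
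The first is linear and uses exact real arithmetic and messages of polynomial size. On time-varying digraphs with $2f+1$ arc-disjoint out-branchings, it tolerates $f$ faulty arcs per target and round, even if they alter messages, and is exact after $(2f+1)n$ rounds.
The second is deterministic and stores an $m\times m$ integer matrix. It tolerates $f$ faulty links on time-varying two-way networks of edge connectivity $2f+1$.
The third needs a fixed connected two-way network with intact messages. It tolerates a fraction $1/2-\eps$ of wrong associations, measured by Laplacian quadratic forms, with $O(\eps^{-2}m\log(nm))$ numbers per message and polynomially many rounds.
No protocol can improve the thresholds $2f+1$ and $1/2$.
\end{abstract}

\section{INTRODUCTION}

Before a network of cameras or robots can fuse its observations, it must decide which features seen by different sensors belong to the same target. Neighboring sensors can match their features in pairs, but some of these matches will be wrong. Cycles in the network supply the redundancy needed to correct them. The difficulty is to use that redundancy when no sensor sees more than its neighbors.

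Leonardos, Zhou and Daniilidis \cite{lzd} proposed an averaging protocol for this task. Their main theorem says that it converges to the true labels, from any initialization, if the sensor digraph contains a rooted out-branching and \emph{all associations are correct}. With errors they prove only that a limit exists. That limit can be wrong: one bad link can mislead the protocol on a network of arbitrarily high connectivity (Remark~\ref{rem:avg}). We remove the assumption of correct associations by changing the update rule.

This paper makes four contributions.
1) We extend the guarantee of \cite{lzd} from one out-branching and no errors to $2f+1$ out-branchings and $f$ faulty arcs per target. The digraph and the faults may change in every round, and faulty arcs may forge messages. Convergence takes finitely many rounds, at the price of large real-valued messages (Theorem~\ref{thm:rank}).
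2) For two-way links we reach the corresponding threshold with a deterministic integer rule that needs no parameters (Theorem~\ref{thm:sign}).
3) For fixed two-way networks with intact messages, we give a rule that corrects almost half of all associations, provided that the errors are spread out in a spectral sense. It needs no lower bound on the spectral gap and keeps a vector of logarithmic dimension per feature (Theorem~\ref{thm:soft}).
4) We show that all three thresholds are tight (Lemma~\ref{lem:limits}).
Errors are counted separately for each target, so it may happen that no link carries an entirely correct association.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:rank}--\ref{sec:soft} present the protocols. Proofs are collected in the Appendix.

\section{RELATED WORK}\label{sec:related}

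Most recovery guarantees for multi-way matching concern centralized methods. Huang and Guibas \cite{hg} proved that a semidefinite relaxation is exact when the number of wrong matches per point is small compared with the algebraic connectivity. Lerman and Shi \cite{cemp} handle adversarial errors when every edge lies on enough uncorrupted short cycles. For uniformly random outliers on complete or Erd\H{o}s--R\'enyi graphs, there are guarantees for convex relaxation \cite{cgh}, the spectral method \cite{pks,ling} and projected power iterations \cite{hl}. In that model more than half of the associations may be wrong, and we do not improve those results. Decentralized methods other than \cite{lzd} include the resolution of inconsistent cycles \cite{aragues} and matching on overlapping subcollections \cite{hu}. We know of no published nearest-neighbor rule for this problem with the guarantees proved here.

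The connectivity threshold $2f+1$ is classical in reliable communication \cite{pelc}. With short messages on an unknown fixed graph of diameter $D$, Hitron and Parter \cite{hp} broadcast in $(fD\log n)^{O(f)}$ rounds. Our first protocol borrows its main idea from random network coding \cite{ho} and network error correction \cite{jaggi,skk}: a corrupted transmission changes a transfer matrix by rank at most one. Coding on dynamic networks was analyzed in \cite{haeupler}. We combine this idea with associations and with a shift that erases old states and old faults. Our second protocol uses sign interactions, whose robustness to misbehaving agents was studied in \cite{bbj,fgp}. Its analysis follows that of subgradient methods with bounded errors at a sharp minimum \cite{nb}. What we add is the exact threshold for moving link faults on changing graphs, in a number of rounds that is polynomial for all $f$.

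Our third protocol is related to consensus on spheres \cite{mtg} and to results on the absence of spurious local minima in binary and orthogonal synchronization \cite{mb,mcrae,ling26}. In the presence of noise those results depend on a spectral gap or a condition number. Applied to permutation matrices, they need dimension greater than $m$ per feature. Guruswami et al.\ \cite{ghkm} showed, for binary labels, that comparing the Laplacian of the errors with that of the graph certifies exactness of a semidefinite program. We use the same kind of condition. We take Gaussian test directions from \cite{mmmo,mb} and the coupling argument for leaving saddle points from \cite{jin}. The ingredient we add is a potential whose curvature can be controlled in logarithmic dimension under this condition.

\section{PRELIMINARIES, NOTATION AND DEFINITIONS}\label{sec:prelim}

\subsection{Graph Theory}

Digraphs $\cG$ have vertex set $[n]=\{1,\dots,n\}$ and no loops or parallel arcs. An arc $(j,i)\in\cE$ carries information from $j$ to $i$, and $\cN_i=\{j:(j,i)\in\cE\}$. An \emph{out-branching} is a spanning tree directed away from vertex~$1$. By Edmonds' theorem \cite{edmonds}, $\cG$ contains $\lambda$ arc-disjoint out-branchings if and only if at least $\lambda$ arcs enter every nonempty set $S\subseteq[n]\setminus\{1\}$.

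A digraph is \emph{two-way} if the reverse of each arc is an arc. A pair of opposite arcs is then a \emph{link}. Degree, edge connectivity, effective resistance and the second smallest Laplacian eigenvalue $\lambda_2$ refer to the undirected graph of links.

\subsection{Matrices and Permutations}

A permutation $\pi$ of $[m]$ has the matrix $\Pi$ with $\Pi e_k=e_{\pi(k)}$. We write $\otimes$ for the Kronecker product, $\odot$ for the entrywise product and $\norm{\cdot}$ for the Euclidean or operator norm. Logarithms are natural.

We use the matrix Bernstein inequality \cite{tropp}. If $W_e$ are independent, centered, symmetric $n\times n$ matrices with $\norm{W_e}\le\rho$ and $\norm{\sum_e\E W_e^2}\le v$, then
\begin{equation}\label{eq:bernstein}
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_eW_e\Bigr)\ge\eps\Bigr]\le n\exp\Bigl(-\frac{\eps^2/2}{v+\rho\eps/3}\Bigr).
\end{equation}

\section{PROBLEM FORMALIZATION}\label{sec:problem}

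There are $n\ge2$ sensors and $m\ge2$ targets. Target $k$ appears at sensor $i$ as feature $\pi_i(k)$, where $\pi_i$ is an unknown permutation. Sensor $1$ is distinguished and names the targets, so $\Pi_1=I$. The other sensors have no identifiers.

Time runs in synchronous rounds $t=0,1,\dots$. In round $t$ each sensor sends one message along all its outgoing arcs in $\cG(t)$. For each incoming arc $(j,i)$, sensor $i$ holds a permutation matrix $\tPi_{ij}(t)$, its measurement of $\Pi_i\Pi_j^\top$. A sensor is \emph{exact} if it gives feature $\pi_i(k)$ the label $k$ for every $k$. The goal is that all sensors be exact from some round on.

\begin{definition}[Faults]
An arc $(j,i)$ is \emph{correct for target $k$} in a round if it delivers its message unchanged and $\tPi_{ij}e_{\pi_j(k)}=e_{\pi_i(k)}$. Otherwise it is \emph{faulty for $k$}. A link is faulty for $k$ if either of its arcs is.
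\end{definition}

Wrong associations and altered messages are arbitrary. The next definition describes errors that are numerous but nowhere concentrated.

\begin{definition}[Thin errors]
The errors on a fixed graph are \emph{$\theta$-thin} if, for every target $k$ and every $x\in\R^n$,
\begin{equation}\label{eq:thin}
\sum_{(j,i)\text{ faulty for }k}(x_i-x_j)^2\le\theta\sum_{(j,i)\in\cE}(x_i-x_j)^2 .
\end{equation}
\end{definition}

The following lemma, proved in Appendix~\ref{app:limits}, marks what is impossible.

\begin{lemma}\label{lem:limits}
Fix $\cG$ and any protocol. In each case below there is an instance on which the protocol reaches the goal with probability at most $1/2$.
(a) $\cG$ does not contain $2f+1$ arc-disjoint out-branchings, and $f$ arcs may be faulty.
(b) $\cG$ is two-way with edge connectivity at most $2f$, messages are intact, and $f$ links may be faulty.
(c) $\cG$ is two-way, messages are intact, and the errors are $\frac12$-thin.
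\end{lemma}

\begin{remark}\label{rem:avg}
The rule of \cite{lzd} replaces the estimate $X_i$, $i\ne1$, by the mean of $X_i$ and the matrices $\tPi_{ij}X_j$, $j\in\cN_i$. Take $m=2$ and the \emph{band graph}, which links $i$ and $j$ when $0<|i-j|\le b$. For $n>b$ it is $b$-edge-connected. For large $n$ the effective conductance $C$ between $1$ and $n$ is below $1$. Add a link $\{1,n\}$ that swaps the two targets. In the limit, let $x_i$ be the weight of the true label minus that of the false one. Then $x_1=1$, $x$ is harmonic away from $1$ and $n$, and $C(1-x_n)=1+x_n$. Hence $x_n<0$, and sensor $n$ is mislabeled.
\end{remark}

\section{DISTRIBUTED RANK CONSENSUS}\label{sec:rank}

Averaging compares labels by magnitude, which decays along paths. We compare them by rank instead.

\subsection{Algorithm}

Put $\lambda=2f+1$ and $d=\lambda^2n$. Let $Z$ be the $d\times d$ shift with $e_c^\top Z=e_{c+\lambda}^\top$, read as $0$ if $c+\lambda>d$. Thus $Z^{\lambda n}=0$. The state $X_i$ is an $m\times m$ array of real $d\times d$ blocks, and $X_1=I$ at all times.

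Each sensor sends its state. Let $\widehat X_{ij}$ be the matrix that $i$ receives from $j$. In every round, sensor $i\ne1$ draws new independent standard Gaussian vectors $u_{ij},v_{ij}\in\R^d$ and sets
\begin{equation}\label{eq:rank}
X_i\leftarrow\Bigl(X_i+\sum_{j\in\cN_i(t)}(\tPi_{ij}\otimes u_{ij}v_{ij}^\top)\widehat X_{ij}\Bigr)(I_m\otimes Z).
\end{equation}
It gives feature $a$ the label $l$ for which block $(a,l)$ of $X_i$ has the largest rank.

\subsection{Properties}

Put $N=\lambda n-1$ and fix $t>N$. The fault-free evolution of one block over the last $N$ rounds is given by $M_1^\circ\equiv I_d$ and, for $i\neq1$, by $M_i^\circ(t-N)=0$ and
\begin{equation}\label{eq:ideal}
M_i^\circ(s+1)=\Bigl(M_i^\circ(s)+\sum_{j\in\cN_i(s)}u_{ij}v_{ij}^\top M_j^\circ(s)\Bigr)Z,
\end{equation}
with the vectors drawn in round $s$.

\begin{lemma}\label{lem:ideal}
Fix a sequence of digraphs, each containing $\lambda$ arc-disjoint out-branchings. Almost surely $\rank M_i^\circ(t)\ge2fN+1$ for every $i$.
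\end{lemma}

Each fault changes a block by rank at most one, and only the last $N$ rounds matter. This gives the first theorem. Both proofs are in Appendix~\ref{app:rank}.

\begin{thm}\label{thm:rank}
Suppose that in every round $\cG(t)$ contains $2f+1$ arc-disjoint out-branchings and at most $f$ arcs are faulty for each target. Then, with probability one and from any initial state, Protocol \eqref{eq:rank} makes every sensor exact at all times $t\ge(2f+1)n$. This holds even if an adversary who knows all the random vectors chooses the digraphs, the faults and the initial state.
\end{thm}

For $f=0$ and a fixed digraph, the hypothesis is that of the main theorem of \cite{lzd}.

\begin{remark}
The protocol needs $f$ and $n$, sends $m^2d^2$ real numbers per message, and computes ranks exactly. The next protocol avoids these costs when links are two-way.
\end{remark}

\section{DISTRIBUTED SIGN CONSENSUS}\label{sec:sign}

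\subsection{Algorithm}

Let $L$ be a positive integer or $\infty$. Sensor $i\ne1$ stores and sends an $m\times m$ integer matrix $X_i$ with entries in $[-L,L]$. Sensor $1$ sends the matrix with $+\infty$ on the diagonal and $-\infty$ elsewhere. The update is
\begin{equation}\label{eq:sign}
X_i\leftarrow\clip_L\Bigl(X_i+\sum_{j\in\cN_i(t)}\sgn\bigl(\tPi_{ij}\widehat X_{ij}-X_i\bigr)\Bigr).
\end{equation}
Here $\tPi_{ij}$ reorders rows, $\sgn$ acts entrywise with $\sgn0=0$, and $\clip_L$ truncates entries to $[-L,L]$. Feature $a$ takes the label of the largest entry of row $a$.

\subsection{Properties}

Divide time into consecutive periods of $\tau$ rounds. The links of all rounds of a period, counted with multiplicity, form a multigraph. The graph of a single round may be disconnected. The next theorem is proved in Appendix~\ref{app:sign}.

\begin{thm}\label{thm:sign}
Let every $\cG(t)$ be two-way with degrees at most $\Delta$. Suppose that the multigraph of each period is $(2f+1)$-edge-connected and that at most $f$ of its links are faulty for each target. Let $L\ge L_0:=4n^{3/2}\Delta^2\tau^2$, and let the initial entries have absolute value at most $M$. Then Protocol \eqref{eq:sign} makes every sensor exact at all times $t\ge2n\tau(L_0+M)$.
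\end{thm}

\begin{remark}
With $L=\infty$ the protocol has no parameters. With $L=\lceil L_0\rceil$ each entry takes $O(\log(n\tau))$ bits, and any corruption of the stored matrices is repaired in $O(n^{5/2}\Delta^2\tau^3)$ rounds. A link that is faulty in both directions counts once here and twice in Theorem~\ref{thm:rank}.
\end{remark}

\section{DISTRIBUTED SOFTMAX CONSENSUS}\label{sec:soft}

The preceding theorems limit the errors in the whole network by its smallest cut. We now allow a constant fraction of all associations to be wrong. In this section $\cG$ is fixed, two-way and connected, the associations are fixed, and messages are intact.

\subsection{Algorithm}

Fix $\eps\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Put
\begin{equation}\label{eq:param}
\beta=\frac4\eps\log(4nm),\quad r=1+\Bigl\lceil\frac{64\beta}{\eps}\Bigr\rceil,\quad K=C_0n^2m\beta^2 .
\end{equation}
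Sensor $i$ keeps a vector $z_{ia}\in\R^r$ for each feature $a$, initially an arbitrary unit vector. It sends the vectors $y_{ia}=z_{ia}/\norm{z_{ia}}$. Neighbors also exchange their measured associations once.

For an arc $(j,i)$ and a feature $a$ of $i$, give each feature $b$ of $j$ the score
\begin{equation}\label{eq:score}
s_b=\begin{cases}1-\ip{y_{ia}}{y_{jb}},&[\tPi_{ij}]_{ab}=1,\\(1+2\eps)\ip{y_{ia}}{y_{jb}}-\eps,&[\tPi_{ij}]_{ab}=0.\end{cases}
\end{equation}
Suppose that vectors of the same target coincide and vectors of different targets are orthogonal. Then the true match has the highest score by a margin of $\eps$, whatever was measured. Define a row-stochastic matrix and a potential by
\begin{equation}
[Q_{ij}]_{ab}=\frac{e^{\beta s_b}}{\sum_ce^{\beta s_c}},\qquad
F(z)=\sum_{(j,i),\,a}\frac1\beta\log\sum_be^{\beta s_b}.
\end{equation}
The update is
\begin{equation}\label{eq:soft}
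z(t+1)=z(t)-\frac1{4K}\nabla F(z(t))+\xi(t),
\end{equation}
where all coordinates of the $\xi(t)$ are independent and uniform on $[-\sigma_t,\sigma_t]$, with $\sigma_t=K^{-2}(t+1)^{-2}$. This is a nearest-neighbor rule, because
\[
-\nabla_{z_{ia}}F=\frac{I-y_{ia}y_{ia}^\top}{\norm{z_{ia}}}\sum_{j\in\cN_i}\sum_b[C_{ij}+C_{ji}^\top]_{ab}\,y_{jb},
\]
where $C_{ij}=Q_{ij}\odot\bigl((2+2\eps)\tPi_{ij}-(1+2\eps)\mathbf1\mathbf1^\top\bigr)$.

Labels are spread at the same time. Each sensor sends its labels and a hop count $\ell_i\ge0$, both initially arbitrary, except that sensor $1$ keeps its own labels and $\ell_1=0$. Sensor $i\ne1$ picks a neighbor $j$ with the smallest count and sets $\ell_i\leftarrow\ell_j+1$. It gives feature $a$ the label of the feature $b$ of $j$ that maximizes $[Q_{ij}]_{ab}$.

\subsection{Properties}

Let $F_0$ be $1+\eps$ times the number of pairs (arc, target) in which the arc is faulty for the target. Put $\Phi=F-F_0$. At every state, either all matches are right or the potential has a direction of negative curvature.

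\begin{lemma}\label{lem:land}
Let the errors be $(\frac12-\eps)$-thin and let all $z_{ia}$ be nonzero.
(a) $\Phi(z)\ge0$. If $\Phi(z)\le1/(2\beta)$, then each row of each $Q_{ij}$ puts weight greater than $1/2$ on the true match.
(b) If $\Phi(z)\ge1/(4\beta)$ and all $\norm{z_{ia}}\le2$, then $\lambda_{\min}(\nabla^2F(z))\le-1/(32\beta nm)$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:land} and deduce the following theorem in Appendix~\ref{app:soft}.

\begin{thm}\label{thm:soft}
Let $\cG$ be fixed, two-way and connected, with intact messages and fixed associations whose errors are $(\frac12-\eps)$-thin. Let $T\ge K^9$ be an integer. From any initial state, with probability at least $1-e^{-\sqrt T}$, Protocol \eqref{eq:soft} makes every sensor exact at all times $t\ge T+n$. Each message holds $O(\eps^{-2}m\log(nm))$ numbers.
\end{thm}

Thinness holds in two standard situations (Appendix~\ref{app:thin}).

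\begin{lemma}\label{lem:thin}
(a) If each sensor has at most $(\frac14-\frac\eps2)\lambda_2$ faulty links for each target, then the errors are $(\frac12-\eps)$-thin.
(b) Let the two ends of each link be at effective resistance at most $\rho$. Suppose that, for each target, links are faulty independently with probability at most $\frac12-2\eps$. Then the errors are $(\frac12-\eps)$-thin with probability at least $1-nm\,e^{-\eps^2/\rho}$. The wrong values, and the dependence between targets, are arbitrary.
\end{lemma}

\begin{remark}
The video experiments of \cite{lzd} use band graphs. For $n>b$ each link of a band graph lies in a clique on $b+1$ vertices, so $\rho\le2/(b+1)$. Any random error rate up to $\frac12-2\eps$ is therefore corrected, with high probability, once $b\ge4\eps^{-2}\log(nm)$. Since $\lambda_2=O(b^3/n^2)$, a condition like (a) allows no error at all on long sequences.
\end{remark}

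\section{CONCLUSIONS AND FUTURE WORK}

Nearest-neighbor rules can recover the true labels from erroneous associations, up to thresholds that no protocol can pass. The results are theoretical, and we report no experiments. The messages of the first protocol are large, and the round bound of the third is a polynomial of high degree. It remains open whether one rule can combine the error rate of the third protocol with the changing one-way networks of the first. Sensors that see different sets of targets are also left open.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:limits}}\label{app:limits}

Take a nonempty $S\not\ni1$ and a transposition $\gamma$. Consider two worlds. One has labels $\pi_i$. The other has labels $\pi_i\circ\gamma$ on $S$ and $\pi_i$ elsewhere. Their true associations agree on all arcs with both ends on the same side of $S$, and we measure those arcs correctly. Use the same initial states and random choices in both worlds. It suffices to make the sensors in $S$ see the same data, since they cannot then be exact in both.

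(a) Choose $S$ entered by at most $2f$ arcs, and split these into sets $\cE_1,\cE_2$ of size at most $f$. Run the worlds in parallel. In both, let the arcs of $\cE_w$ carry the true associations and the messages of world $w$. Let arcs leaving $S$ be correct in each world. By induction on rounds, $S$ sees the same data, and each world has at most $f$ faulty arcs.

(b) Choose $S$ with at most $2f$ boundary links and split these in the same way. All measurements then coincide in the two worlds, so no message needs to be altered.

(c) Take $S=\{2\}$. Let arcs entering $S$ follow the first world and arcs leaving $S$ follow the second. The measurements coincide. In each world at most one arc of each link is faulty, so \eqref{eq:thin} holds with $\theta=1/2$. \QEDA

\subsection{Proofs of Lemma \ref{lem:ideal} and Theorem \ref{thm:rank}}\label{app:rank}

For the lemma, note that $2fN+1\le d$, which settles $i=1$. Fix $i\ne1$. Build a flow network with a source and with nodes $(j,s)$, $t-N\le s\le t$. Its sink is $(i,t)$. For each $s<t$ it has three kinds of arcs:
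\begin{itemize}
\item from the source to $(1,s)$, of capacity $\lambda$;
\item from $(j,s)$ to $(j,s+1)$ for $j\ne1$, of infinite capacity;
\item from $(j,s)$ to $(j',s+1)$ for $(j,j')\in\cE(s)$ with $j'\ne1$, of capacity one.
\end{itemize}
Take a finite cut, and let $S_s$ be the set of $j\ne1$ with $(j,s)$ on the sink side. Then $S_s\supseteq S_{s+1}\ni i$, so $S_s\ne S_{s+1}$ for at most $n-2$ values of $s$. Every other round contributes at least $\lambda$ to the cut. Indeed, either its source arc is cut, or all arcs of $\cG(s)$ entering $S_s$ are cut. The maximum flow is thus at least
\[
\lambda(N-n+2)=2fN+2\lambda-1\ge2fN+1 .
\]

By integrality there are paths $p=1,\dots,2fN+1$ that share no unit arc, at most $\lambda$ of which start in any one round. Let $s_p$ be the starting round of $p$. Choose $c_p\in[\lambda]$ so that the pairs $(s_p,c_p)$ are distinct. On the first unit arc of $p$ set $(u,v)=(e_p,e_{c_p})$. On its other unit arcs set $u=v=e_p$. Set all remaining vectors to zero.

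With these values, row $p$ in \eqref{eq:ideal} is fed only through the arcs of path $p$. Hence row $p$ of $M_i^\circ(t)$ is a positive multiple of
\[
e_{c_p}^\top Z^{t-s_p}=e^\top_{c_p+\lambda(t-s_p)} .
\]
These indices are distinct and at most $\lambda+\lambda N=d$. So some minor of order $2fN+1$ is a nonzero polynomial in the entries of the vectors $u,v$. It is almost surely nonzero at Gaussian values. This proves the lemma.

For the theorem, draw in advance one pair $(u,v)$ for each sensor, round and position in the list of incoming messages. For each $t$, there are finitely many choices of the digraphs and the orders of these lists in the preceding $N$ rounds. Hence, almost surely, the conclusion of the lemma holds for all $t>N$ and all admissible choices at once.

Fix $k,l\in[m]$, and let $M_i$ be block $(\pi_i(k),l)$ of $X_i$. Then $M_1=\delta_{kl}I$, and \eqref{eq:rank} gives
\[
M_i(s+1)=\Bigl(M_i(s)+\sum_ju_{ij}v_{ij}^\top\bigl(M_j(s)+E_{ij}(s)\bigr)\Bigr)Z,
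\]
where $E_{ij}(s)=0$ if the arc is correct for $k$. Unroll this recursion from time $t-N\ge1$ to time $t$. For $j\ne1$ the matrix $M_j(t-N)$ has a right factor $Z$ and gains a further factor $Z^N$, so it contributes zero. Sensor $1$ contributes $\delta_{kl}M_i^\circ(t)$. Each of the at most $fN$ nonzero terms $u_{ij}v_{ij}^\top E_{ij}(s)$ is multiplied by one matrix on the left and by $Z^{t-s}$ on the right, so it contributes rank at most one. Therefore $\rank M_i(t)\le fN$ if $l\ne k$, and $\rank M_i(t)\ge fN+1$ if $l=k$. \QEDA

\subsection{Proof of Theorem \ref{thm:sign}}\label{app:sign}

Fix $k,l$. Let $x_i=[X_i]_{\pi_i(k),l}$ if $l=k$, and let $x_i$ be the negative of this entry otherwise. It suffices to show that all $x_i$ become and stay positive.

We have $x_1=+\infty$ and $x_i\leftarrow\clip_L(x_i+u_i)$ for $i\ne1$, where $|u_i|\le\Delta$. Each link $\{i,j\}$ that is correct for $k$ adds $\sgn(x_j-x_i)$ to $u_i$. Each faulty link adds a number in $[-1,1]$.

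Put $w_i=\max(L_0-x_i,0)$, so that $w_1=0$. Since $L\ge L_0$, clipping does not increase $w_i$. The function $x\mapsto\max(L_0-x,0)^2$ has a $2$-Lipschitz derivative, so
\[
w_i(t+1)^2\le w_i(t)^2-2w_i(t)u_i(t)+\Delta^2 .
\]
Also $(w_i-w_j)\sgn(x_j-x_i)=|w_i-w_j|$. Summing over $i$ gives
\begin{equation}\label{eq:onestep}
\norm{w(t+1)}^2\le\norm{w(t)}^2-2\Psi_t(w(t))+n\Delta^2,
\end{equation}
where, with sums over the links of round $t$,
\[
\Psi_t(w)=\sum_{\text{correct}}|w_i-w_j|-\sum_{\text{faulty}}(w_i+w_j).
\]

Consider a period that starts at time $t$, and any $w\ge0$ with $w_1=0$. For $0\le c<\norm w_\infty$, the set $\{i:w_i>c\}$ has at least $2f+1$ boundary links in the multigraph. Integrating over $c$ shows that the sum of $|w_i-w_j|$ over all its links is at least $(2f+1)\norm w_\infty$. To obtain $\sum_s\Psi_{t+s}(w)$ from this sum, we subtract $|w_i-w_j|+w_i+w_j\le2\norm w_\infty$ for each faulty link. Hence
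\[
\sum_{s=0}^{\tau-1}\Psi_{t+s}(w)\ge\norm w_\infty\ge\norm w/\sqrt n .
\]
Each $\Psi_t$ is $n\Delta$-Lipschitz in the maximum norm, and $\norm{w(t+s)-w(t)}_\infty\le s\Delta$. Summing \eqref{eq:onestep} over the period yields
\[
\norm{w(t+\tau)}^2\le\norm{w(t)}^2-\frac2{\sqrt n}\norm{w(t)}+n\Delta^2\tau^2 .
\]

Let $R=L_0/4$. If $\norm{w(t)}\ge R$, the right side is at most $\norm{w(t)}^2-\norm{w(t)}/\sqrt n$, so the norm drops by at least $1/(2\sqrt n)$. If $\norm{w(t)}<R$, then $\norm{w(t+\tau)}\le R+\sqrt n\Delta\tau\le2R$. Initially $\norm w\le\sqrt n(L_0+M)$. After at most $2n(L_0+M)$ periods, therefore, $\norm w\le2R$ at the start of every period. From then on $w_i\le2R+\Delta\tau<L_0$ at all times, that is, $x_i>0$. \QEDA

\subsection{Proof of Lemma \ref{lem:land}}\label{app:land}

Index the terms of $F$ by an arc $(j,i)$ and a target $k$. For one term put $a=\pi_i(k)$, $\kappa=\pi_j(k)$, $x_b=\ip{y_{ia}}{y_{jb}}$ and $q_b=[Q_{ij}]_{ab}$. The value of the term is
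\[
h=s_\kappa+\beta^{-1}\log(1/q_\kappa).
\]
Let $x_b^*=\delta_{b\kappa}$, and let $s_b^*$ be the score \eqref{eq:score} evaluated at $x_b^*$. For a correct term, $s_\kappa^*=0$ and $s_\kappa-s_\kappa^*=1-x_\kappa$. For a faulty term, $s_\kappa^*=1+\eps$ and $s_\kappa-s_\kappa^*=-(1+2\eps)(1-x_\kappa)$. In both cases
\begin{equation}\label{eq:margin}
s_\kappa^*-s_b^*\ge\eps\qquad(b\ne\kappa).
\end{equation}
Moreover, $\Phi$ is the sum of $h-s_\kappa^*$ over all terms.

\emph{Part (a).} Let $A$ and $B$ be the sums of $1-x_\kappa$ over the correct and the faulty terms. We have $2(1-x_\kappa)=\norm{y_{i\pi_i(k)}-y_{j\pi_j(k)}}^2$. Applying \eqref{eq:thin} to each target and each coordinate gives $B\le(\frac12-\eps)(A+B)$, that is, $(1+2\eps)B\le(1-2\eps)A$. Thus
\begin{equation}\label{eq:gap}
\Phi\ge2\eps A+\beta^{-1}\sum_{\text{terms}}\log(1/q_\kappa).
\end{equation}
So $\Phi\ge0$, and $\Phi\le1/(2\beta)$ forces $q_\kappa\ge e^{-1/2}>1/2$ in every term.

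\emph{Part (b).} Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\R^r$. For each feature $\omega=(i,\pi_i(k))$ put $v_\omega=(I-y_\omega y_\omega^\top)g_k$. Move $z$ along the straight line with velocity $\dot z_\omega=\norm{z_\omega}v_\omega$, and let dots denote derivatives at the starting point. Then $\dot y_\omega=v_\omega$ and $\ddot y_\omega=-\norm{v_\omega}^2y_\omega$.

We have $\E\norm{v_\omega}^2=r-1$. The expectation $\E\ip{v_{ia}}{v_{jb}}$ equals $r-2+x_b^2$ if $b=\kappa$ and $0$ otherwise. Consequently
\begin{equation}\label{eq:drift}
\E\ddot x_b=2(r-1)(x_b^*-x_b)-2(1-x_b^2)x_b^* .
\end{equation}
Each $\dot x_b$ is a sum of two centered Gaussians of variance at most one, and the slopes in \eqref{eq:score} are at most $2$ in absolute value. So $\E(\dot s_b-\dot s_\kappa)^2\le64$.

Differentiating $h$ twice gives
\[
\ddot h=\sum_bq_b\ddot s_b+\beta\operatorname{Var}_q(\dot s),\quad
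\operatorname{Var}_q(\dot s)\le\sum_{b\ne\kappa}q_b(\dot s_b-\dot s_\kappa)^2 .
\]
The last term of \eqref{eq:drift} contributes at most $4(1-x_\kappa)$ to $\E\ddot h$ for a correct term. Its contribution is nonpositive for a faulty term. Let $\chi$ be $1$ for a correct term and $0$ otherwise. Since $64\beta\le(r-1)\eps$ and $2\le(r-1)\eps$,
\begin{align*}
-\frac{\E\ddot h}{2(r-1)}
&\ge\sum_bq_b(s_b-s_b^*)-\frac\eps2(1-q_\kappa)-\eps\chi(1-x_\kappa)\\
&\ge s_\kappa-s_\kappa^*+\sum_{b\ne\kappa}q_b\Bigl(p_b+\frac\eps2\Bigr)-\eps\chi(1-x_\kappa),
\end{align*}
where $p_b=s_b-s_\kappa$ and the second step uses \eqref{eq:margin}.

The function $\phi(p)=\beta^{-1}\log(1+\sum_{b\ne\kappa}e^{\beta p_b})$ is convex. At $p$ its value is $h-s_\kappa$ and its gradient is $(q_b)_{b\ne\kappa}$. Hence, by \eqref{eq:param},
\begin{align*}
\sum_{b\ne\kappa}q_b\Bigl(p_b+\frac\eps2\Bigr)&\ge\phi(p)-\phi\Bigl(-\frac\eps2\mathbf1\Bigr)\\
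&\ge h-s_\kappa-\frac1{16\beta n^2m}.
\end{align*}
Sum over the at most $n^2m$ terms, and use $\eps A\le\Phi/2$ from \eqref{eq:gap}:
\[
-\frac{\E\ddot F}{2(r-1)}\ge\Phi-\eps A-\frac1{16\beta}\ge\frac\Phi2-\frac1{16\beta}\ge\frac1{16\beta}.
\]
Finally, $\ddot F=\dot z^\top\nabla^2F\,\dot z$ and $\E\norm{\dot z}^2\le4nm(r-1)$. The eigenvalue bound follows. \QEDA

\subsection{Proof of Theorem \ref{thm:soft}}\label{app:soft}

\emph{Smoothness.} Let $\Omega$ be the set where all $\norm{z_\omega}\ge1/2$. On $\Omega$, each score and its first three derivatives are bounded by absolute constants. The first three derivatives of $\beta^{-1}\log\sum_be^{\beta s_b}$ in $s$ are $1$, $\beta$ and $\beta^2$ times cumulants under $q$. So each term of $F$ and its first three derivatives are $O(\beta^2)$. For large $C_0$, therefore, $K$ bounds $\Phi$, $\norm{\nabla^2F}$ and $\norm{\nabla^3F}$ on $\Omega$. Also $K\ge32\beta nm$ and $K\ge D:=nmr$.

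\emph{Descent.} We have $\norm{\xi(t)}\le\nu_t:=K^{-1}(t+1)^{-2}$ and $\sum_t\nu_t\le1/4$. Put $\delta(t)=z(t+1)-z(t)$. Since $F$ does not depend on the lengths $\norm{z_\omega}$, the vector $\nabla_{z_\omega}F$ is orthogonal to $z_\omega$. Thus $\norm{z_\omega}$ falls by at most $\nu_t$ along step $t$, and it stays at least $3/4$ along all steps.

Taylor's inequality, with $\nabla F=4K(\xi-\delta)$, gives
\begin{align*}
F(z(t+1))-F(z(t))&\le4K\ip{\xi-\delta}{\delta}+\tfrac K2\norm\delta^2\\
&\le2K\nu_t^2-K\norm\delta^2 .
\end{align*}
Define $V(t)=\Phi(z(t))+2K\sum_{s\ge t}\nu_s^2$. Then
\begin{equation}\label{eq:V}
V(t+1)\le V(t)-K\norm{\delta(t)}^2,\qquad 0\le V-\Phi\le\frac1{4\beta}.
\end{equation}
As $0\le V\le2K$, we get $\sum_t\norm{\delta(t)}^2\le2$. By orthogonality and induction,
\[
\norm{z_\omega(t)}^2\le1+\sum_{s<t}\bigl(4\nu_s+\norm{\delta(s)}^2\bigr)\le4 .
\]

\emph{Leaving a saddle.} Let $\tau=1+\lceil8K^2\log(K^3T^2)\rceil$. Call the window $[t,t+\tau]$ \emph{stalled} if $V(t)-V(t+\tau)\le K/\tau^3$. By \eqref{eq:V} and the Cauchy--Schwarz inequality, a stalled trajectory stays in the ball of radius $1/\tau\le1/4$ around $z(t)$. This ball lies in $\Omega$.

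We claim that if $t<T$ and $V(t)>1/(2\beta)$, then the window stalls with conditional probability at most $1/2$. Let $J=I-\nabla^2F(z(t))/(4K)$, a positive definite matrix. By \eqref{eq:V} and Lemma~\ref{lem:land}(b), its largest eigenvalue $\mu$ is at least $1+1/(4K^2)$. Let $e$ be a unit eigenvector for $\mu$.

Fix the noise of all rounds after $t$. Suppose that two values of $\xi(t)$ differ by $\alpha e$ and that both lead to a stalled window. The two trajectories differ by $\alpha e$ at time $t+1$. Each later step of the window multiplies their difference by a matrix $J+E_s$, where $\norm{E_s}\le1/(4\tau)$ by the bound on $\nabla^3F$. The product of these $\tau-1$ matrices differs from $J^{\tau-1}$ in norm by at most
\[
\bigl(\mu+\tfrac1{4\tau}\bigr)^{\tau-1}-\mu^{\tau-1}\le\tfrac12\mu^{\tau-1}.
\]
The final difference is thus at least $|\alpha|\mu^{\tau-1}/2$. It is also at most $2/\tau\le1/2$. Therefore
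\[
|\alpha|\le\mu^{1-\tau}\le K^{-3}T^{-2}\le\sigma_t/\sqrt D .
\]
So the stalling values of $\xi(t)$ meet each line parallel to $e$ in a set of length at most $\sigma_t/\sqrt D$. The projection of the cube $[-\sigma_t,\sigma_t]^D$ along $e$ has volume $\norm e_1(2\sigma_t)^{D-1}\le\sqrt D(2\sigma_t)^{D-1}$. By Fubini's theorem the stalling values fill at most half of the cube. This proves the claim.

\emph{Conclusion.} Since $T\ge K^9$ and $C_0$ is large, $\tau\le20T^{2/9}\log T\le T^{1/4}/2$. The interval $[0,T]$ thus contains $W\ge T^{3/4}\ge8\tau^3$ consecutive windows. Call a window good if it starts with $V\le1/(2\beta)$ or does not stall. Given the past, each window is good with probability at least $1/2$.

If $V(T)>1/(2\beta)$, then every good window lowers $V$ by more than $K/\tau^3$. In that case at most $2\tau^3\le W/4$ windows are good. By the Azuma--Hoeffding inequality, this has probability at most $e^{-W/8}\le e^{-\sqrt T}$.

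Otherwise $\Phi(z(t))\le V(T)\le1/(2\beta)$ for all $t\ge T$. By Lemma~\ref{lem:land}(a), all matches used from then on are true. By induction, $\ell_i(t)$ is at least the smaller of $t$ and the distance from sensor $1$ to $i$, and it is at most that distance once $t$ reaches it. So the hop counts equal the distances from time $n\le T$ on. Induction on the distance now shows that all sensors are exact from time $T+n$ on. \QEDA

\subsection{Proof of Lemma \ref{lem:thin}}\label{app:thin}

It suffices to prove \eqref{eq:thin} with both sums taken over links.

(a) Let $\bar x$ be the mean of $x$, and let $c=(\frac14-\frac\eps2)\lambda_2$. The sum over faulty links is at most $2c\sum_i(x_i-\bar x)^2$. The sum over all links is at least $\lambda_2\sum_i(x_i-\bar x)^2$.

(b) Let $S$ be the square root of the pseudoinverse of the Laplacian. For a link $e=\{i,j\}$ put $A_e=S(e_i-e_j)(e_i-e_j)^\top S$. Then $\norm{A_e}\le\rho$, and $\sum_eA_e$ is the orthogonal projection onto $\mathbf1^\perp$. Fix a target, and let $\zeta_e$ indicate that $e$ is faulty for it. The required inequality is $\lambda_{\max}(\sum_e\zeta_eA_e)\le\frac12-\eps$. The mean of this matrix has norm at most $\frac12-2\eps$. Apply \eqref{eq:bernstein} to $W_e=(\zeta_e-\E\zeta_e)A_e$ with $v=\rho/4$. The failure probability is at most $ne^{-\eps^2/\rho}$. A union bound over the targets finishes the proof. \QEDA

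\end{document}
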